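\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Weighted directed networks under edge differential privacy: optimal estimation for any number of weight levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the weighted $p_0$ model on $n$ nodes, each directed edge takes one of $q$ values and the bi-degree sequence is sufficient for the parameter $\theta$. The moment estimator based on a noisy bi-degree sequence is known to be consistent for fixed $q$ when $(1+\epsilon^{-1})e^{12\|\theta\|_\infty}=o((n/\log n)^{1/2})$. We determine the minimax $\ell_\infty$ risk under $\epsilon$-edge differential privacy over $\|\theta\|_\infty\le B$, up to absolute constants, for all $q$, $\epsilon$ and $B$. For $B\ge1$ its order does not depend on $q$, and consistent estimation is possible if and only if $e^{2B}\log n=o(n\min\{\epsilon,1\})$. The rate is attained by merging the middle weight levels before the degrees are formed. In contrast, every mechanism that uses only the bi-degree sequence loses a factor of order $q$ in the privacy term. We also obtain normal, Laplace and intermediate limit laws.
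\end{abstract}

\section{Introduction}

The nodes of a directed network usually differ widely in how many ties they send and receive. The $p_1$ model of Holland and Leinhardt (1981) describes this with two parameters per node. Its version without reciprocity, the $p_0$ model, was analyzed by Yan, Leng and Zhu (2016), and by Zhang et al.\ (2016) for weights in $\{0,\ldots,q-1\}$.

When the ties are confidential, a released statistic should satisfy differential privacy [Dwork et al.\ (2006)]. Hay et al.\ (2009) and Karwa and Slavkovi\'c (2016) perturbed and then denoised degree sequences. Yan (2021) inserted a noisy bi-degree sequence directly into the moment equations of the binary $p_0$ model, and Fan, Zhang and Yan (2020) and Pan, Hu and Li (2022) treated related models. Chang et al.\ (2024) and Sun, Yan and Jiang (2025) studied randomly flipped binary edges. Mandal and Nandy (2026) found minimax mean squared errors, up to logarithmic factors, for binary graph and hypergraph $\beta$-models with bounded parameters.

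The closest work is Wang et al.\ (2020), who added discrete Laplace noise to the bi-degree sequence of the weighted $p_0$ model. For fixed $q$ and $\kappa=4(q-1)^2/\epsilon$, their main theorem gives
\begin{equation}\label{eq:old}
\|\widehat\theta-\theta^*\|_\infty=O_p\Big((1+\kappa)e^{6\|\theta^*\|_\infty}\sqrt{\tfrac{\log n}{n}}\Big)
\quad\text{if}\quad(1+\kappa)e^{12\|\theta^*\|_\infty}=o\Big(\sqrt{\tfrac{n}{\log n}}\Big),
\end{equation}
where the condition is written in the form used in their proof. Their noise grows linearly with $q$. This matters for weights such as message counts, which are typically small but have a large upper limit.

We show that this cost is due to the use of the sufficient statistic. A moment estimator based on coarsened weights satisfies
\[
\|\widehat\theta-\theta^*\|_\infty=O_p\bigg(\sqrt{\frac{e^{2\|\theta^*\|_\infty}\log n}{n}}+\frac{e^{2\|\theta^*\|_\infty}\log n}{n\epsilon}\bigg)
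\]
whenever this bound tends to zero, with no restriction on $q$. No private estimator has a better rate on a ball of radius $B\ge1$, and we also find the optimal rate on smaller balls. For a mechanism that sees only the bi-degree sequence, the second term must be multiplied by $q$. For example, if $B=\epsilon=1$ and $q\ge n$, no such mechanism is uniformly consistent, while our estimator has error $O_p((\log n/n)^{1/2})$. To our knowledge these are the first results for the private $p_0$ model in which $q$ may grow.

Several of our tools come from earlier work. Clipping a statistic before adding noise is standard; see Canonne et al.\ (2019) and, for one-parameter exponential families, McMillan, Smith and Ullman (2022). Our bound on the quadratic remainder follows the electrical-network analysis of the non-private Bradley--Terry model by Han, Luo and Xu (2026), and uses an identity of Devriendt and Lambiotte (2022). The general $\ell_1$ bound on voltages in Han, Luo and Xu (2026) has a factor $\log n$. We remove it for the present design, which is needed to reach the exact consistency threshold. The lower bounds use packing and coupling as in Hardt and Talwar (2010) and Acharya, Sun and Zhang (2021).

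Section 2 sets out the model and the privacy requirement. Section 3 defines the release and the estimator and states the theorems. Section 4 lists what remains open, and Section 5 contains the proofs.

\section{Model and differential privacy}

\subsection{The weighted $p_0$ model}

Let $q\ge2$. For $x\in\R$, let $P_x$ be the law on $\{0,\ldots,q-1\}$ with $P_x(a)\propto e^{ax}$. Its mean is $\mu(x)$ and its variance is $v(x)=\mu'(x)$. The adjacency matrix $A=(a_{ij})$ has a zero diagonal and independent entries
\[
a_{ij}\sim P_{\alpha_i+\beta_j},\qquad 1\le i\ne j\le n .
\]
Its row and column sums form the bi-degree sequence $(d^+,d^-)$. We fix $\beta_n=0$ and write $\theta=(\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_{n-1})^\top$. For the true value $\theta^*$, put
\[
x_{ij}=\alpha_i^*+\beta_j^*,\qquad Q=\max_{i\ne j}|x_{ij}|\le2\|\theta^*\|_\infty .
\]
In asymptotic statements $q$, $\epsilon$ and $\theta^*$ may depend on $n$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

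\subsection{Differential privacy}

As in Wang et al.\ (2020), two networks are neighbors if they differ in the weight of one edge, by any amount. A mechanism $\mathcal M$ is \emph{$\epsilon$-edge differentially private} if
\[
\mathcal M(E\mid A)\le e^\epsilon\mathcal M(E\mid A')
\]
for all neighbors $A,A'$ and all events $E$. We call $\mathcal M$ \emph{degree-based} if $\mathcal M(\cdot\mid A)$ depends on $A$ only through $(d^+,d^-)$. Perturbing the degrees, with or without denoising, and perturbing the likelihood or its gradient are all degree-based.

The discrete Laplace law with parameter $\lambda\in(0,1)$ gives mass $\lambda^{|k|}(1-\lambda)/(1+\lambda)$ to each integer $k$. Suppose that an integer vector changes by at most $\Delta$ in $\ell_1$ norm between neighbors. Then adding independent discrete Laplace noise with $\lambda=e^{-\epsilon/\Delta}$ is $\epsilon$-edge differentially private [Karwa and Slavkovi\'c (2016), Lemma 1]. Privacy is preserved by post-processing, and the budgets of successive releases add.

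\section{Main Results}

\subsection{A differentially private coarsened bi-degree sequence}

For $K\in\{1,\ldots,\lfloor q/2\rfloor\}$, define
\[
\psi_K(a)=\#\{k\in\{1,\ldots,a\}:\ \min(k,q-k)\le K\}.
\]
This map keeps the $K$ lowest and the $K$ highest levels distinct and merges the others. Its largest value is $h=\min(2K,q-1)$. For $K=1$ it records only whether a weight is minimal, maximal or neither. For $K=\lfloor q/2\rfloor$ it is the identity. We release
\begin{equation}\label{eq:release}
z_i^+=\sum_{j\ne i}\psi_K(a_{ij})+\eta_i^+,\qquad z_j^-=\sum_{i\ne j}\psi_K(a_{ij})+\eta_j^- .
\end{equation}
The $2n$ noise variables are independent and discrete Laplace with $\lambda=e^{-\epsilon/(2h)}$, so the release is $\epsilon$-edge differentially private. The noise variance is
\[
\sigma^2=2\lambda/(1-\lambda)^2\le32K^2/\epsilon^2 .
\]

\subsection{Estimation in the weighted $p_0$ model}

Let $g_K(x)$ be the mean of $\psi_K$ under $P_x$, and let $\bar z=(\sum_iz_i^+-\sum_jz_j^-)/(2n)$. The estimator $\widehat\theta$ solves
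\begin{equation}\label{eq:moment}
z_i^+-\bar z=\sum_{j\ne i}g_K(\alpha_i+\beta_j),\qquad
z_j^-+\bar z=\sum_{i\ne j}g_K(\alpha_i+\beta_j),\qquad 1\le i,j\le n,
\end{equation}
with $\widehat\theta=0$ if there is no solution. The term $\bar z$ makes the $2n$ equations compatible. Since $g_K$ is increasing, they are the first-order conditions of a convex program.

The level $K$ can also be chosen privately. Let $M_K$ be the largest number, in any one row or column of $A$, of off-diagonal entries with $\min(a_{ij},q-1-a_{ij})<K$. Draw a threshold equal to $n/10$ plus Laplace noise of scale $4/\epsilon$. Run through $K=1,2,4,\ldots$ with $K\le q/2$, adding fresh Laplace noise of scale $8/\epsilon$ to each $M_K$. Let $\widehat K$ be the first level whose noisy count reaches the threshold, or the last level if none does. Each $M_K$ changes by at most one between neighbors, so this is the AboveThreshold algorithm, which is $\epsilon/2$-differentially private [Dwork and Roth (2014), Theorem 3.23]. The \emph{adaptive estimator} then uses \eqref{eq:release} and \eqref{eq:moment} with level $\widehat K$ and budget $\epsilon/2$.

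\subsection{Asymptotic properties of the estimator}

Define
\[
f_K(x)=\sum_{k=1}^Kke^{-k|x|},\qquad
r=\sqrt{\frac{\log n}{nf_K(Q)}}+\frac{K\log n}{n\epsilon f_K(Q)},
\]
and
\[
\rho(Q)=\sqrt{\frac{e^Q\log n}{n}}+\frac{e^Q\log n}{n\epsilon},\qquad
K(Q)=\min\{\lfloor q/2\rfloor,\lceil1/Q\rceil\}.
\]
Thus $K(Q)=1$ for $Q\ge1$, and we read $K(0)$ as $\lfloor q/2\rfloor$.

\begin{theorem}\label{thm:con}
There are absolute constants $c,C$ such that the following hold for all $n,q\ge2$, $\epsilon>0$ and $\theta^*$.

(i) If $Kr\le c$, then with probability at least $1-n^{-2}$ the system \eqref{eq:moment} has a unique solution and
\[
\|\widehat\theta-\theta^*\|_\infty\le Cr .
\]
Here $r=\rho(Q)$ if $K=1$, and $r\le C\rho(Q')/K(Q')$ if $K=K(Q')$ for some $Q'\ge Q$.

(ii) If $\rho(Q)\le c$ and $q\le2^n$, then with probability at least $1-2/n$ the adaptive estimator satisfies $\|\widehat\theta-\theta^*\|_\infty\le C\rho(Q)/K(Q)$.
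\end{theorem}

\begin{remark}
For fixed $\epsilon$ and $q$, condition \eqref{eq:old} allows $\|\theta^*\|_\infty$ up to about $(\log n)/24$, and Theorem \ref{thm:con} allows about $(\log n)/2$. For bounded $\theta^*$, the requirement $\epsilon\gg(\log n/n)^{1/2}$ becomes $\epsilon\gg(\log n)/n$, and $q$ is arbitrary.
\end{remark}

\begin{remark}\label{rem:old}
The estimator of Wang et al.\ (2020) takes $K=\lfloor q/2\rfloor$, omits $\bar z$ and discards the last equation. Our proof also improves \eqref{eq:old} for that estimator. For fixed $q$ its error is $O_p(r_0)$ whenever
\[
r_0=(e^Q\log n/n)^{1/2}+e^Q/(\epsilon n^{1/2})\to0 .
\]
The second term is larger than ours because the discarded equation absorbs the sum of the noise.
\end{remark}

For the limit distribution, let $v_i=\sum_{j\ne i}v(x_{ij})$ and $v_{n+j}=\sum_{i\ne j}v(x_{ij})$ be the variances of the original degrees, and put $\tau_s^2=1/v_s+\sigma^2/v_s^2$. The condition
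\begin{equation}\label{eq:eff}
\min_{i\ne j}g_K'(x_{ij})/v(x_{ij})\to1
\end{equation}
says that coarsening loses a vanishing share of the information. It holds if $K=\lfloor q/2\rfloor$, and by Lemma \ref{lem:g} it also holds if $K\min_{i\ne j}|x_{ij}|\to\infty$.

\begin{theorem}\label{thm:clt}
Fix $k\ge1$ and let $\mathcal I=\{1,\ldots,k,2n\}$.

(i) Assume \eqref{eq:eff}. For each $s\in\mathcal I$, assume that $Kr^2=o(\tau_s)$ and $\sigma^2/(v_s+\sigma^2)\to\gamma_s$. Then
\[
\widehat\theta_i-\theta_i^*=\tau_iU_i+\tau_{2n}U_{2n}+o_p\big(\min_{s\in\mathcal I}\tau_s\big),\qquad i=1,\ldots,k,
\]
where $(U_s)_{s\in\mathcal I}$ converges in distribution to $(\sqrt{1-\gamma_s}\,X_s+\sqrt{\gamma_s}\,Y_s)_{s\in\mathcal I}$. The $X_s$ are standard normal, the $Y_s$ are centered Laplace with unit variance, and all are independent.

(ii) Assume that $q$ is bounded, or that $q$ is arbitrary and $\min_{i\ne j}|x_{ij}|$ is bounded away from zero. Assume also that $e^Q\log^2n=o(n^{1/2})$ and $e^Q=o(n\epsilon^2)$. Take $K=\min\{\lfloor q/2\rfloor,K_n\}$, where $K_n\to\infty$ so slowly that both relations remain true with $K_n^2e^Q$ in place of $e^Q$. Then
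\[
S_k^{-1/2}(\widehat\theta_i-\theta^*_i)_{i\le k}\Rightarrow N(0,I_k),\qquad
S_k=\mathrm{diag}\Big(\frac1{v_1},\ldots,\frac1{v_k}\Big)+\frac1{v_{2n}}\one_k\one_k^\top .
\]
\end{theorem}

\begin{remark}
The matrix $S_k$ is the asymptotic covariance of the non-private maximum likelihood estimator [Zhang et al.\ (2016)]. Wang et al.\ (2020) obtain it when $(1+\kappa)^2e^{18\|\theta^*\|_\infty}=o((n/\log n)^{1/2})$ and $\kappa(\log n)^{1/2}e^{2\|\theta^*\|_\infty}\to0$, which forces $\epsilon\to\infty$. For bounded $\theta^*$, part (ii) needs only $\epsilon n^{1/2}\to\infty$.
\end{remark}

\subsection{Optimality of the estimator}

\begin{theorem}\label{thm:low}
There are absolute constants $c,n_0$ such that (i) and (ii) hold for all $n\ge n_0$, $q\ge2$, $\epsilon>0$ and $B>0$. Let $\widetilde\theta$ be any $\epsilon$-edge differentially private estimator.

(i) We have
\[
\sup_{\|\theta\|_\infty\le B}\P_\theta\Big(\|\widetilde\theta-\theta\|_\infty\ge c\min\Big\{\frac{\rho(2B)}{K(2B)},\,B,\,1\Big\}\Big)\ge\frac12 .
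\]

(ii) If $\widetilde\theta$ is degree-based, $B\ge1$ and $\epsilon\le1$, then
\[
\sup_{\|\theta\|_\infty\le B}\P_\theta\bigg(\|\widetilde\theta-\theta\|_\infty\ge c\min\bigg\{\sqrt{\frac{e^{2B}\log n}{n}}+\frac{q\,e^{2B}\log n}{n\epsilon},\,1\bigg\}\bigg)\ge\frac12 .
\]

(iii) Suppose that $\epsilon n^{1/2}$ is bounded, and that $q$ is bounded or $\min_{i\ne j}|x_{ij}|$ is bounded away from zero. Then there is no $\omega>0$ such that $n^{1/2}(\widetilde\alpha_1-\alpha_1)\Rightarrow N(0,\omega^2)$ both at $\theta^*$ and at $\theta^*$ with $\alpha_1^*$ increased by $n^{-1/2}$.
\end{theorem}

Part (iii) shows that, for bounded $\theta^*$, the condition on $\epsilon$ in Theorem \ref{thm:clt}(ii) cannot be weakened by using another mechanism. Part (i) and Theorem \ref{thm:con} determine the minimax risk.

\begin{corollary}\label{cor}
For $n\ge n_0$ and all $q$, $\epsilon$ and $B$, up to absolute constants,
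\[
\inf_{\widetilde\theta}\sup_{\|\theta\|_\infty\le B}\E_\theta\min\{\|\widetilde\theta-\theta\|_\infty,1\}\asymp\min\Big\{\frac{\rho(2B)}{K(2B)},\,B,\,1\Big\},
\]
where the infimum is over all $\epsilon$-edge differentially private estimators. If $B$ is bounded away from zero, then for any sequence $q$, uniformly consistent private estimation is possible if and only if $e^{2B}\log n=o(n\min\{\epsilon,1\})$.
\end{corollary}

\section{Discussion}

On balls of radius at least one, the number of weight levels does not affect the order of the minimax risk, provided that the curator coarsens the weights before summing them. Theorem \ref{thm:low}(ii) shows that the advantage cannot be recovered once the network has been reduced to its degrees.

Three questions remain. First, we do not claim that the condition $e^Q\log^2n=o(n^{1/2})$ in Theorem \ref{thm:clt}(ii) is necessary. Second, that statement does not cover the case where $q\to\infty$ and some $x_{ij}$ approach zero, for which we have only part (i). Third, Theorem \ref{thm:con} with $K=\lfloor q/2\rfloor$ attains the degree-based bound of Theorem \ref{thm:low}(ii) only when $q$ times that bound is small. We have not optimized the constants or carried out simulations.

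\section{Proofs}

\subsection{Preliminaries}

\subsubsection{Concentration inequalities}

Let $X_i$ be independent and centered, with $|X_i|\le b$ and $\sum_i\Var X_i\le\nu$. Bernstein's inequality states that
\begin{equation}\label{eq:bern}
\P\Big(\Big|\sum_iX_i\Big|>\sqrt{2\nu t}+bt\Big)\le2e^{-t},\qquad t>0 .
\end{equation}
Each noise variable in \eqref{eq:release} satisfies $\P(|\eta_s|\ge t)\le2e^{-\epsilon t/(4K)}$. The Bernstein inequality for sub-exponential sums [Vershynin (2012), Proposition 5.16] therefore gives, for every fixed vector $\varphi$,
\begin{equation}\label{eq:subexp}
\P\big(|\varphi^\top\eta|>C(K/\epsilon)\|\varphi\|_2\,t\big)\le2e^{-t},\qquad t\ge1 .
\end{equation}

\subsubsection{The mean of a coarsened weight}

The next lemma is the reason why no constant depends on $q$.

\begin{lemma}\label{lem:g}
For all $q$, $K$ and $x$:

(a) $f_K(x)/8\le g_K'(x)\le2f_K(x)$ and $|g_K''(x)|\le2Kg_K'(x)$;

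(b) $2g_K'(x)-v(x)\le\Var_x\psi_K\le g_K'(x)\le v(x)$;

(c) for $x\ne0$, $1-g_K'(x)/v(x)\le16\chi/(1-\chi)$, where $\chi=(1+K|x|)e^{-K|x|}$.
\end{lemma}

\begin{proof}
For $k\le q/2$ put $l=q-k\ge k$. Summing geometric series gives
\[
G_k(x):=P_x(a\ge k)+P_x(a\ge l)-1=\frac{(e^{kx}-1)(e^{lx}-1)}{e^{qx}-1}=\frac{2}{\coth(kx/2)+\coth(lx/2)} .
\]
By the definition of $\psi_K$, we have $g_K=\sum_{k\le K}\omega_k(1+G_k)$, where $\omega_k=1$ for $k<q/2$ and $\omega_{q/2}=1/2$. Each $G_k$ is odd and smooth, so it suffices to prove (a) for $x>0$. Differentiating,
\[
G_k'=kX^2+lY^2,\qquad X=\frac{\sinh(lx/2)}{\sinh(qx/2)}=e^{-kx/2}\,\frac{1-e^{-lx}}{1-e^{-qx}},\qquad Y=\frac{\sinh(kx/2)}{\sinh(qx/2)} .
\]
By concavity, $(1-e^{-lx})/(1-e^{-qx})\in[l/q,1]\subset[1/2,1]$. By convexity of $\sinh$, $lY\le kX$, and so $lY^2\le kX^2$. Hence
\[
\tfrac14ke^{-kx}\le G_k'\le2ke^{-kx}.
\]
The derivative of $t\mapsto t\coth t$ lies in $[0,1]$ for $t>0$. It follows that $|(\log X)'|\le k/2$ and $|(\log Y)'|\le l/2$. Therefore
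\[
|G_k''|\le k^2X^2+l^2Y^2\le2k^2X^2\le2kG_k'.
\]
Summing over $k\le K$ proves (a).

For (b), note that $g_K'=\mathrm{Cov}_x(\psi_K,a)$. Both $\psi_K(a)$ and $a-\psi_K(a)$ are nondecreasing in $a$, so their covariance is nonnegative. This gives $\Var_x\psi_K\le g_K'\le v$. The first inequality is $\Var_x(a-\psi_K)\ge0$.

For (c), we have $v=g'_{\lfloor q/2\rfloor}$. Thus $v-g_K'\le2(f_\infty-f_K)$ and $v\ge f_K/8$. With $y=e^{-|x|}$,
\[
(f_\infty-f_K)/f_\infty=y^K\{1+K(1-y)\}\le\chi ,
\]
and (c) follows.
\end{proof}

We will also use the following bounds. The first two are immediate and the third follows from (a):
\begin{equation}\label{eq:vbound}
f_K\le K^2,\qquad f_K(x)\ge\tfrac12K^2e^{-K|x|},\qquad
v(x)\le2\min\Big\{\lfloor q/2\rfloor^2,\frac{1}{4\sinh^2(x/2)}\Big\}.
\end{equation}

\subsubsection{The inverse of the Jacobian matrix}

Consider the bipartite graph on $\{1,\ldots,2n\}$ with links $\ell=(i,n+j)$, $i\ne j$. Let $b_\ell=\be_i-\be_{n+j}$, where the $\be_s$ are the coordinate vectors, and let $\Pi$ be the orthogonal projection onto $\one^\perp$. Given weights $w_\ell\ge m>0$, define
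\[
L=\sum_\ell w_\ell b_\ell b_\ell^\top,\qquad R_\ell=b_\ell^\top L^+b_\ell,\qquad R=\frac1{(n-2)m},
\]
where $L^+$ is the Moore--Penrose inverse. Let $n\ge4$. With unit weights the eigenvalues of $L$ are $0$, $n-2$, $n$ and $2n-2$, and $0$ is simple. Hence $0\preceq L^+\preceq RI$ and $R_\ell\le2R$.

\begin{lemma}\label{lem:green}
If $|J_\ell|\le w_\ell R_\ell$ for all $\ell$, then $\|L^+\sum_\ell J_\ell b_\ell\|_\infty\le17R$.
\end{lemma}

\begin{proof}
Fix a vertex $s_0$. Let $\phi$ be $L^+\be_{s_0}$, shifted by a constant so that its minimum is $0$, attained at a vertex $o$. Then $0\le\phi\le2R$ and $L\phi=\be_{s_0}-\one/(2n)$. We first show that
\begin{equation}\label{eq:l1}
\sum_s\phi_s\le8R .
\end{equation}
The equation at $o$ shows that the sum of $\phi$ over the $n-1$ neighbors of $o$ is at most $1/(2nm)$. So at least half of these neighbors lie in $U=\{s:\phi_s\le\phi_*\}$, where $\phi_*=1/\{n(n-1)m\}$. Summing the equations over $U$ gives
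\[
\sum_{s\in U,\,t\notin U}w_{st}(\phi_t-\phi_s)\le1 ,
\]
where $w_{st}=0$ if $s$ and $t$ are not linked. Each vertex on the side of $o$ has at least $(n-3)/2$ neighbors in $U$. The sum of $\phi$ over that side is therefore at most $n\phi_*+2/\{(n-3)m\}\le5R$. The neighbors of $o$ contribute at most $R/2$, and the one remaining vertex at most $2R$. This proves \eqref{eq:l1}.

Let $\Gamma$ be the vector of diagonal entries of $L^+$. Expanding $R_\ell=\Gamma_s+\Gamma_t-2L^+_{st}$ for $\ell=(s,t)$ gives the identity of Devriendt and Lambiotte (2022),
\[
\sum_{\ell\ni s}w_\ell R_\ell=2(LL^+)_{ss}-(L\Gamma)_s .
\]
We have $(LL^+)_{ss}\le1$ and $-\phi^\top L\Gamma=\one^\top\Gamma/(2n)-\Gamma_{s_0}\le R$. Since $\phi\ge0$,
\[
\Big|\be_{s_0}^\top L^+\sum_\ell J_\ell b_\ell\Big|=\Big|\sum_\ell J_\ell\,b_\ell^\top\phi\Big|
\le\sum_s\phi_s\sum_{\ell\ni s}w_\ell R_\ell\le2\sum_s\phi_s+R\le17R .\qedhere
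\]
\end{proof}

\subsubsection{Solving the moment equations}

From now on $g=g_K$, $x_\ell=x_{ij}$ for $\ell=(i,n+j)$, $w_\ell=g'(x_\ell)$ and $m=f_K(Q)/8$. Lemma \ref{lem:g}(a) gives $w_\ell\ge m$. Define
\[
F(\delta)=\sum_\ell b_\ell\{g(x_\ell+b_\ell^\top\delta)-g(x_\ell)\},\qquad\delta\in\R^{2n}.
\]

\begin{lemma}\label{lem:solve}
Let $y\in\R^{2n}$ and $u=L^+y$. Suppose that $(b_\ell^\top u)^2\le\Lambda R_\ell$ for all $\ell$, and that $K^2R\Lambda\le10^{-4}$. Then $F(\delta)=\Pi y$ has a unique solution $\delta\perp\one$, and $\|\delta-u\|_\infty\le17e^4KR\Lambda$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:g}(a), $g'$ changes by a factor of at most $e$ when its argument moves by at most $1/(2K)$. We have $|b_\ell^\top u|\le(2R\Lambda)^{1/2}\le1/(4K)$. Taylor's formula and $Lu=\Pi y$ give
\[
F(u)=\Pi y+\sum_\ell J_\ell b_\ell,\qquad|J_\ell|\le eK\Lambda\,w_\ell R_\ell .
\]
Let $\mathcal B=\{\nu\perp\one:\|\nu\|_\infty\le1/(8K)\}$. For $\nu\in\mathcal B$, we have $F(u+\nu)=F(u)+\widetilde L\nu$, where $\widetilde L=\widetilde L(\nu)$ has weights
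\[
\widetilde w_\ell=\int_0^1g'(x_\ell+b_\ell^\top u+t\,b_\ell^\top\nu)\,dt\in[w_\ell/e,\;ew_\ell].
\]
Since $\widetilde L\preceq eL$, we have $R_\ell\le e\widetilde R_\ell$, and so $|J_\ell|\le e^3K\Lambda\,\widetilde w_\ell\widetilde R_\ell$. Define the continuous map $\Phi(\nu)=-\widetilde L(\nu)^+\sum_\ell J_\ell b_\ell$. Lemma \ref{lem:green}, with $m/e$ in place of $m$, gives
\[
\|\Phi(\nu)\|_\infty\le17e^4KR\Lambda\le1/(8K).
\]
By Brouwer's theorem $\Phi$ has a fixed point $\nu\in\mathcal B$, and $\delta=u+\nu$ is the required solution. The difference of two solutions lies in the kernel of a Laplacian with positive weights on a connected graph, so it is constant.
\end{proof}

\subsection{Proofs for Theorem 1}

\begin{proof}[Proof of part (i)]
Let $Z=(z^+,-z^-)$. Then $Z-\E Z=y=\xi+\eta$, where
\[
\xi=\sum_\ell b_\ell\{\psi_K(a_\ell)-g(x_\ell)\},\qquad\eta=(\eta^+,-\eta^-).
\]
With $\delta=(\alpha-\alpha^*,\beta^*-\beta)$, taken modulo constant vectors, the system \eqref{eq:moment} is $F(\delta)=\Pi y$. A solution gives $\widehat\theta_s-\theta_s^*=\pm(\delta_s-\delta_{2n})$, with the plus sign for $s\le n$.

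If $Kr\le c$ and $c$ is small, then $n\ge8$ by \eqref{eq:vbound}, and $K^2R\log n\le1$. Fix $b=\be_s-\be_t$ with $s\ne t$, and put $\varphi=L^+b$ and $R_b=b^\top L^+b\le2R$. The variable $\varphi^\top\xi$ is a sum of independent centered terms. By Lemma \ref{lem:g}(b), its variance is at most $\varphi^\top L\varphi=R_b$. By the Cauchy--Schwarz inequality, each term is bounded by $2K|b_\ell^\top L^+b|\le2K(2RR_b)^{1/2}$. Also $\|\varphi\|_2^2\le RR_b$.

Apply \eqref{eq:bern} and \eqref{eq:subexp} at level $5\log n$ and take a union bound over the at most $2n^2$ pairs. With probability at least $1-n^{-2}$, for all such $b$,
\begin{equation}\label{eq:Lambda}
(b^\top L^+y)^2\le\Lambda R_b,\qquad\Lambda=C\Big(\log n+\frac{RK^2\log^2n}{\epsilon^2}\Big).
\end{equation}
Since $R\Lambda\le Cr^2$, Lemma \ref{lem:solve} applies when $c$ is small. It gives existence, uniqueness and
\begin{equation}\label{eq:expand}
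\big|\delta_s-\delta_{2n}-(\be_s-\be_{2n})^\top L^+y\big|\le CKr^2,\qquad s<2n .
\end{equation}
Together with \eqref{eq:Lambda}, this yields $\|\widehat\theta-\theta^*\|_\infty\le Cr+CKr^2\le Cr$.

Finally, $f_1(Q)=e^{-Q}$. If $K=K(Q')$, then $KQ'\le Q'+1$, and \eqref{eq:vbound} gives $f_K(Q)\ge K^2e^{-Q'-1}/2$. These facts give the two statements about $r$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\pi_K(x)=P_x\{\min(a,q-1-a)<K\}$. The largest atom of $P_x$ is $(1-e^{-|x|})/(1-e^{-q|x|})\le|x|+1/q$. Therefore
\[
1-e^{-K|x|}\le\pi_K(x)\le2K(|x|+1/q).
\]

We claim that some row or column has at least $n/4$ entries with $|x_{ij}|\ge Q/3$. Suppose not, and let $|x_{ij}|=Q$. Choose $l\ne i$ with $|x_{il}|<Q/3$, and then $k\notin\{j,l\}$ with $|x_{kj}|<Q/3$ and $|x_{kl}|<Q/3$. This contradicts $x_{ij}=x_{il}+x_{kj}-x_{kl}$.

There are at most $n$ dyadic levels, and $\rho(Q)\le c$ makes $n$ and $n\epsilon/\log n$ large. By Hoeffding's inequality and the Laplace tail, the following holds with probability at least $1-1/n$: every row or column count is within $n/100$ of its mean, and every noise variable in the selection step is at most $n/200$ in absolute value.

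On this event a level with $K(Q+1/q)\le1/32$ does not reach the threshold, because $1/16+1/50<1/10$. A level with $KQ\ge3$ does reach it, because $(1-e^{-1})/4-1/50>1/10$. The last level exceeds $q/4$. Hence
\[
\widehat K\ge K(Q)/128,\qquad\widehat KQ\le Q+6 .
\]
For every level $K$ satisfying these two inequalities, \eqref{eq:vbound} gives $r\le C\rho(Q)/K$. Regard the noise in \eqref{eq:release} as drawn in advance for each level. Part (i) and a union bound over these levels complete the proof.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:old}]
That estimator solves $F(\delta)=y'$, where $y'=y-(\one^\top y)\be_{2n}\perp\one$. Since $(b^\top L^+\be_{2n})^2\le R_bR$, the bound \eqref{eq:Lambda} holds for $y'$ with $\Lambda'=2\Lambda+2R(\one^\top y)^2$. For fixed $q$ we have $(\one^\top y)^2=(\one^\top\eta)^2=O_p(n/\epsilon^2)$, so $R\Lambda'=O_p(r_0^2)$. Now apply Lemma \ref{lem:solve} as above.
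\end{proof}

\subsection{Proofs for Theorem 2}

\begin{proof}[Proof of part (i)]
Let $W_s=\sum_{\ell\ni s}w_\ell$. Then $v_s\ge W_s\ge1/R$, $R\le Cr^2$ and $R\sigma\le Cr$. Hence $\tau_s\le Cr$, and the assumption $Kr^2=o(\tau_s)$ implies $Kr\to0$. Thus \eqref{eq:expand} holds with probability tending to one.

Fix $i\le k$, and put
\[
b=\be_i-\be_{2n},\qquad\varphi_0=\frac{\be_i}{W_i}-\frac{\be_{2n}}{W_{2n}},\qquad\zeta=b-L\varphi_0 .
\]
The entries of $\zeta$ are $\zeta_t=w_{it}/W_i-w_{2n,t}/W_{2n}$. Since $w_\ell\le2K^2$, we have $\|\zeta\|_2^2\le8K^2R$. Moreover,
\[
b^\top L^+y=\varphi_0^\top y-(\varphi_0^\top\one)\frac{\one^\top\eta}{2n}+\zeta^\top L^+y .
\]
The second term is $O_p(R\sigma n^{-1/2})$, which is $O_p(Kr^2)$ because $Kr\ge n^{-1/2}$. Since $\mathrm{Cov}(y)\preceq L+\sigma^2I$, the third term is centered with variance at most $(R+\sigma^2R^2)\|\zeta\|_2^2\le CK^2r^4$. Combining this with \eqref{eq:expand},
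\[
\widehat\theta_i-\theta_i^*=\frac{y_i}{W_i}-\frac{y_{2n}}{W_{2n}}+O_p(Kr^2).
\]
This is the stated expansion, with $U_i=y_i/(W_i\tau_i)$ and $U_{2n}=-y_{2n}/(W_{2n}\tau_{2n})$. That is,
\[
U_s=\pm\frac{v_s}{W_s}\cdot\frac{\xi_s+\eta_s}{(v_s+\sigma^2)^{1/2}} .
\]

By \eqref{eq:eff} and Lemma \ref{lem:g}(b), $W_s/v_s\to1$ and $\Var(\xi_s)/v_s\to1$. The summands of $\xi_s$ are bounded by $2K=o(v_s^{1/2})$, since $K^2R\to0$. Deleting the $k$ links $(i,2n)$, $i\le k$, from $\xi_{2n}$ has a negligible effect and makes the $\xi_s$, $s\in\mathcal I$, independent. By Lindeberg's theorem, the $\xi_s/v_s^{1/2}$ converge jointly to independent standard normal variables. The $\eta_s$ are independent of them and of each other. If $\gamma_s=0$, then $\eta_s$ is negligible. If $\gamma_s>0$, then $\sigma\to\infty$, and $\eta_s/\sigma$ converges to the Laplace law with unit variance. The result follows by symmetry of the limits.
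\end{proof}

\begin{proof}[Proof of part (ii)]
Condition \eqref{eq:eff} follows from Lemma \ref{lem:g}(c), or from $K=\lfloor q/2\rfloor$. Lemma \ref{lem:g}(a) and \eqref{eq:vbound} give $ne^{-Q}/16\le v_s=O(n)$. Therefore $\sigma^2=o(v_s)$, every $\gamma_s$ is zero, and $\tau_s\sim v_s^{-1/2}$. Since $f_K(Q)\ge e^{-Q}$,
\[
Kr^2=O(Ke^Q\log^2n/n)=o(n^{-1/2})=o(\tau_s).
\]
So part (i) applies. Its leading term is $HU$, where $H$ is a $k\times(k+1)$ matrix with $S_k^{-1/2}HH^\top S_k^{-1/2}\to I_k$, and $U\Rightarrow N(0,I_{k+1})$. Passing to subsequences along which $S_k^{-1/2}H$ converges shows that $S_k^{-1/2}HU\Rightarrow N(0,I_k)$. The remainder is negligible because $S_k\succeq\mathrm{diag}(1/v_i)$.
\end{proof}

\subsection{Proofs for Theorem 3 and Corollary 1}

In the proofs of parts (i) and (ii), put $Q=2B$. Let $\theta^0$ have all $2n-1$ coordinates equal to $-B$. For $0<t\le\min\{Q,1\}/2$ and $j<n$, let $\theta^j$ be $\theta^0$ with $\beta_j$ increased by $t$. All these vectors lie in the ball of radius $B$. Write $\P_j$ for the joint law of the network and the output under $\theta^j$. The events $E_j=\{\|\widetilde\theta-\theta^j\|_\infty<t/2\}$, $1\le j<n$, are disjoint. For suitable $t$, we derive a contradiction from
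\begin{equation}\label{eq:contra}
\P_j(E_j)>1/2\quad\text{for all }1\le j<n .
\end{equation}

Let $\mathcal M$ be the mechanism that produces $\widetilde\theta$. Suppose that $A\sim\P_j$ and $A'\sim\P_{j'}$ can be coupled so that $\mathcal M(\cdot\mid A')\ge e^{-\epsilon k}\mathcal M(\cdot\mid A)$ with probability at least $3/4$. Then \eqref{eq:contra} implies
\begin{equation}\label{eq:pack}
\P_{j'}(E_j)\ge e^{-\epsilon k}/4 .
\end{equation}
We also use the following bound, which follows from $\partial_xP_x(a)=\{a-\mu(x)\}P_x(a)$:
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_x,P_{x+t})\le\frac t2\sup_{x'\in[x,x+t]}\min\{v(x')^{1/2},\,2\mu(x')\}.
\end{equation}

\begin{proof}[Proof of part (i)]
Let $K=K(Q)$ and $t=c\min\{\rho(Q)/K,Q,1\}$. For $x\in[-Q,-Q+t]$ we have $|x|\ge\max\{Q/2,Q-1/2\}$ and $\mu(x)\le1/(e^{|x|}-1)$. Treating $Q<1$ and $Q\ge1$ separately, \eqref{eq:vbound} and \eqref{eq:tv} give
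\[
v(x)\le CK^2e^{-Q},\qquad\mathrm{TV}(P_{-Q},P_{-Q+t})\le CtKe^{-Q}.
\]

Suppose that the first term of $\rho(Q)$ is the larger one. The Kullback--Leibler divergence of $\P_j$ from $\P_0$ is at most $Cnt^2K^2e^{-Q}$, which is at most $(\log n)/8$ for small $c$. By Fano's inequality, the average of $\P_j(E_j)$ is at most $\{(\log n)/8+\log2\}/\log(n-1)$. This contradicts \eqref{eq:contra} for large $n$.

Suppose instead that the second term is larger. Couple $\P_j$ and $\P_0$ optimally, entry by entry. By Markov's inequality, with probability at least $3/4$ the two networks differ in at most $k=CntKe^{-Q}$ entries. For small $c$ we have $\epsilon k\le(\log n)/2$. Summing \eqref{eq:pack} over $j$ with $j'=0$ gives $1\ge(n-1)n^{-1/2}/4$, which is false for large $n$.
\end{proof}

For part (ii), note that a degree-based mechanism must protect every network with the observed degrees, including networks with very heavy edges. The next lemma supplies such networks. An \emph{array} means an $n\times(n-1)$ matrix with entries in $\{0,\ldots,q-1\}$ and zeros in the cells $(i,i)$.

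\begin{lemma}\label{lem:flow}
Let $n\ge120$, $q\ge15$ and $0<D\le n/6$. Prescribe integer row and column sums in $[D/2,2D]$ with equal totals. Let $j\ne j'$ be columns, let $i\notin\{j,j'\}$ be a row, and let $0\le H\le\min\{q-1,D/4\}$ be an integer. Then some array with these sums has $a_{ij}=H$ and $a_{ij'}=0$.
\end{lemma}

\begin{proof}
Subtract $H$ from the sums of row $i$ and column $j$, and forbid the cells $(i,j)$ and $(i,j')$ as well as the diagonal. The new sums lie in $[D/4,2D]$, and each row or column has at most three forbidden cells. Let $T$ be the new total. For a set $I$ of rows and a set $J$ of columns, let $T_I$ and $T_J$ be the totals of their prescribed sums. By the integral max-flow min-cut theorem, it suffices to check that
\[
T_I+T_J-T\le(q-1)\,\#\{\text{allowed cells in }I\times J\}.
\]
Let $s$ and $s'$ be the smaller and the larger of $|I|$ and $|J|$. If $s'\ge n/20$, the left side is at most $2Ds\le ns/3$, and the right side is at least $14s(s'-3)\ge14sn/40\geq ns/3$. If $s'<n/20$, then $T_I+T_J\le nD/5\le T$, so the left side is not positive.
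\end{proof}

\begin{proof}[Proof of part (ii)]
Now $Q\ge2$, so $e^{-Q}(1-e^{-Q})\le\mu(-Q)\le1/(e^Q-1)$. Put
\[
D=(n-1)\mu(-Q),\qquad t=c_1\min\Big\{1,\frac{q\log n}{D\epsilon}\Big\},
\]
with $c_1$ a small absolute constant. Then $D\asymp ne^{-Q}$ and $D\le n/6$. In view of part (i), it suffices to prove a lower bound of order $t$. We may assume that $q\ge15$, that $D\ge C_0\log n$ for a large constant $C_0$, and that $t\ge D^{-1/2}$. Indeed, if one of these fails, then $t\le C\min\{\rho(Q),1\}$ and part (i) already gives the bound.

Fix $2\le j<n$, let $A\sim\P_j$, and consider the array formed by its first $n-1$ columns. For small $c_1$ and large $n$, its row and column sums have means in $[0.9D,1.1D]$. By \eqref{eq:vbound}, $v(x)\le Ce^{-Q}$ for $|x+Q|\le1$. Hence each entry satisfies
\[
\log\E e^{s(a-\E a)}\le Cs^2e^{-Q},\qquad|s|\le1/2 .
\]
By Chernoff's bound, all these sums lie in $[3D/4,5D/4]$ except with probability $4ne^{-cD}\le1/8$. The variable
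\[
\Delta=\sum_{i\notin\{1,j\}}(a_{ij}-a_{i1})
\]
has mean in $[0,CtD]$ and variance at most $CD\le Ct^2D^2$. So $|\Delta|\le C_1tD$ except with probability $1/8$, where $C_1$ is an absolute constant not depending on $c_1$. Choose $c_1\le1/(8C_1)$, and work on the intersection of these two events.

Obtain $A''$ from $A$ by exchanging $a_{i1}$ and $a_{ij}$ for all $i\notin\{1,j\}$. Obtain $A'$ from $A''$ by exchanging $a_{1j}$ and $a_{j1}$. Then $A'\sim\P_1$, and $A'$ differs from $A''$ in at most two edges. The networks $A$ and $A''$ have the same row sums and the same column $n$. Their column sums differ by a transfer of $\Delta$ units from column $j$ to column $1$.

Let $H_0=\min\{q-1,\lfloor D/4\rfloor\}$, and split the transfer into $\lceil|\Delta|/H_0\rceil$ steps of size at most $H_0$. All intermediate sums lie in $[D/2,2D]$. For a step of size $H$, Lemma \ref{lem:flow} gives an array with the current sums in which one row has $H$ in the giving column and $0$ in the receiving column. Exchanging these two entries performs the step and changes two edges. Append column $n$ of $A$ to both arrays. Since $\mathcal M$ is degree-based, its output laws at the two consecutive bi-degree sequences differ by a factor of at most $e^{2\epsilon}$.

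Thus \eqref{eq:pack} holds with $j'=1$ and $k=2+2\lceil C_1tD/H_0\rceil$. If $H_0=q-1$, then $C_1tD/H_0\le(\log n)/(4\epsilon)$. Otherwise $H_0\ge D/8$ and $C_1tD/H_0\le1$. As $\epsilon\le1$, in both cases $\epsilon k\le6+(\log n)/2$. Summing \eqref{eq:pack} over $j$ gives $1\ge(n-2)e^{-6}n^{-1/2}/4$, which is false for large $n$.
\end{proof}

\begin{proof}[Proof of part (iii)]
By \eqref{eq:vbound} and \eqref{eq:tv}, the two models can be coupled so that only the first row differs, with its entries differing independently, each with probability $O(n^{-1/2})$. Hence at most $O(n^{1/2})$ entries differ, with probability tending to one. Since $\epsilon n^{1/2}$ is bounded, there is a constant $C'$ such that the two output laws satisfy $\P'(E)\le C'\P(E)+o(1)$ for all events $E$. Take $E=\{n^{1/2}(\widetilde\alpha_1-\alpha_1^*)>y\}$. The assumed limits would give
\[
\P(\omega X>y-1)\le C'\,\P(\omega X>y)\quad\text{for every }y,
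\]
with $X$ standard normal. This fails as $y\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The lower bound is Theorem \ref{thm:low}(i). For the upper bound, let $K=K(2B)$, so that $\min\{2B,1\}\le2/K$. The zero estimator has risk at most $\min\{B,1\}$, and this suffices unless $\rho(2B)$ is below a small constant. In that case use Theorem \ref{thm:con}(i) with $Q'=2B$, and clip each coordinate to $[-B,B]$. The risk is at most $C\rho(2B)/K+2n^{-2}/K\le C\rho(2B)/K$. Finally, if $B$ is bounded away from zero then $K$ is bounded, so the risk tends to zero exactly when $\rho(2B)\to0$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ASZ} Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. \emph{Algorithmic Learning Theory}.
\bibitem{CKMSU} Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. \emph{ACM Symposium on Theory of Computing}.
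\bibitem{Chang} Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q. and Yi, F. (2024). Edge differentially private estimation in the $\beta$-model via jittering and method of moments. \emph{Annals of Statistics}, 52.
\bibitem{DL} Devriendt, K. and Lambiotte, R. (2022). Discrete curvature on graphs from the effective resistance. arXiv:2201.06385.
\bibitem{DMNS} Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{Theory of Cryptography Conference}.
\bibitem{DR} Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9.
\bibitem{FZY} Fan, Y., Zhang, H. and Yan, T. (2020). Asymptotic theory for differentially private generalized $\beta$-models with parameters increasing. arXiv:2002.12733.
\bibitem{HLX} Han, R., Luo, Y. and Xu, Y. (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.
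\bibitem{HT} Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. \emph{ACM Symposium on Theory of Computing}.
\bibitem{Hay} Hay, M., Li, C., Miklau, G. and Jensen, D. (2009). Accurate estimation of the degree distribution of private networks. \emph{IEEE International Conference on Data Mining}.
\bibitem{HL} Holland, P. W. and Leinhardt, S. (1981). An exponential family of probability distributions for directed graphs. \emph{Journal of the American Statistical Association}, 76.
\bibitem{KS} Karwa, V. and Slavkovi\'c, A. (2016). Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. \emph{Annals of Statistics}, 44.
\bibitem{MN} Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.
\bibitem{MSU} McMillan, A., Smith, A. and Ullman, J. (2022). Instance-optimal differentially private estimation. arXiv:2210.15819.
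\bibitem{PHL} Pan, L., Hu, J. and Li, P. (2022). Differentially private estimation in a class of directed network models. arXiv:2201.09648.
\bibitem{SYJ} Sun, X., Yan, T. and Jiang, B. (2025). Inference in the $p_0$ model for directed networks under local differential privacy. arXiv:2512.21700.
\bibitem{V} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.
\bibitem{W} Wang, Q., Zhang, X., Luo, J., Ouyang, Y. and Wang, Q. (2020). Weighted directed networks with a differentially private bi-degree sequence. arXiv:2003.11373.
\bibitem{Y} Yan, T. (2021). Directed networks with a differentially private bi-degree sequence. \emph{Statistica Sinica}, 31.
\bibitem{YLZ} Yan, T., Leng, C. and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. \emph{Annals of Statistics}, 44.
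\bibitem{Z} Zhang, Y., Chen, S., Qin, H. and Yan, T. (2016). Directed weighted random graphs with an increasing bi-degree sequence. \emph{Statistics and Probability Letters}, 119.
\end{thebibliography}

\end{document}
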